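# Separation thresholds for supervised decomposition of binary tensors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Supervised tensor decomposition fits a binary tensor of order $K$ and dimension $d$ by a logistic model with $p$ features and Tucker rank $r$ on each mode. The likelihood degenerates when the model separates the responses. We determine when this happens for $K\ge3$, weak signals, and arbitrary features in general position. There are two phase transitions. Complete separation appears at $r=2^{-1/K}d$, whatever the number of features. Quasi-separation appears when $d-p$ falls below
$$\max\left\{(K\log_2d)^{1/(K-1)},\ (2^{1/K}-1)\,r\right\}.$$
The second threshold is sharp unless its two terms have the same order, in which case it is correct up to a constant factor. For fixed rank, we find the sharp worst-case threshold at every bounded signal level. We also deduce that the smallest Tucker rank realizing a random sign tensor is $(2^{-1/K}+o(1))d$. The main tool is a rank estimate for random row subsets that holds uniformly over a polynomial family of designs.

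*Keywords:* Binary tensor, Logistic regression, Existence of the MLE, Phase transition, Sign-rank

## 1 Introduction

Binary tensors record brain connections across subjects or relations among countries, and they often come with features on several modes. Hu, Lee and Wang (2019) model such data by a logistic regression whose linear predictor is a Tucker tensor with factors in the feature spaces. They bound the entries of the predictor to guard against separable responses, and they expect this bound to be inactive in practice. This raises a basic question: *for which dimension $d$, number of features $p$, and rank $r$ does separation occur?*

In ordinary logistic regression with weak signals, separation sets in at two observations per parameter. This rule cannot simply be applied here. The $d^K$ observations share only $Kd$ feature vectors, and the model chooses its factor spaces after seeing the responses.

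We show that the rule is correct for complete separation and fails for quasi-separation, which is the event that governs compactness of the likelihood's level sets. Unused features let the model concentrate its factors on a small subtensor. Even a rank-one model, with at most $Kd$ parameters for $d^K$ observations, can quasi-separate the data. At fixed rank, however, little supervision is needed to prevent this: a codimension $d-p$ of order $(\log d)^{1/(K-1)}$ suffices.

Three lines of work are relevant. The first studies separation in logistic regression (Albert and Anderson, 1984). Cover (1965) treats random labels and designs in general position. Candès and Sur (2020) find the threshold for Gaussian designs at every signal strength, and Chardon et al. (2024) give finite-sample bounds. Designs with independent tensor-valued rows appear in Baldi and Vershynin (2019) and Luh (2026). These results concern linear models. A Kronecker design has dependent rows and is not in general position.

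The second line studies tensor codes. Pfister, Sprumont and Zémor (2026, Theorem 7) prove that tensor products preserve capacity on erasure channels. This is the closest earlier result. Their principle, which we use in the form of Lemma 1, combines with a formula of Winder (1966) to handle the linear case $r=p$. Our contribution concerns $r<p$, where all factor spaces, including degenerate ones, must be controlled at once.

The third line studies sign-rank. Alon et al. (1985) determine its order for random matrices by counting polynomial sign patterns. Lee and Wang (2021) use a CP version for tensor estimation. For Tucker rank, direct counting gives the order $d$ but loses a constant factor. We obtain the exact constant.

Sections 2 and 3 give the notation and the model. Section 4 states the thresholds, and Section 5 compares them with earlier results. Section 6 contains the proofs, and Section 7 lists what remains open.

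## 2 Preliminaries

We write $[d]=\{1,\ldots,d\}$ and use $\circ$ for the entrywise product. Inequalities between tensors are entrywise. The support of a subspace is the union of the supports of its vectors. A *box* is a set $T_1\times\cdots\times T_K$ with $T_k\subset[d]$.

For a matrix $A$, let $A_S$ denote the submatrix with rows in $S$. The random set $S_t$ contains each row index independently with probability $t$. A *polynomial family of size $(n,N,m)$* is an $n\times N$ matrix $A(z)$, with $N\le n$, whose entries are polynomials of degree at most $K$ in $z\in\mathbb R^m$.

We use three classical facts.

**(F1)** (Warren, 1968; Goldberg and Jerrum, 1995.) If $1\le m\le n$, then $n$ real polynomials of degree at most $D\ge1$ in $m$ variables take at most $(8eDn/m)^m$ sign vectors in $\{-,0,+\}^n$. Hence $(8eDn)^m$ is an upper bound for every $m\ge1$.

**(F2)** (Winder, 1966.) For any real matrix $A$ with $n$ rows, the number of open orthants met by its column space is $\sum_{S\subset[n]}(-1)^{|S|-\operatorname{rank}A_S}$.

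**(F3)** (Stiemke, 1915; Schläfli's bound, see Cover, 1965.) Let $y\in\{\pm1\}^n$. A subspace $V$ contains no $v\ne0$ with $y\circ v\ge0$ if and only if $V^\perp$ contains some $w$ with $y\circ w>0$. A subspace of dimension $D$ meets at most $\sum_{j\le D}\binom nj$ open orthants.

## 3 Motivation and model

### 3.1 General framework

Let $X_1,\ldots,X_K\in\mathbb R^{d\times p}$ be feature matrices with column spaces $V_k$, where $K$ is fixed and $1\le r\le p\le d$. Put $q=d-p$. Without the max-norm bound, the predictors of Hu, Lee and Wang form the closed cone
$$\mathcal P(r)=\big\{\mathcal C\times\{X_1M_1,\ldots,X_KM_K\}\big\}=\bigcup_{U_k\subset V_k,\ \dim U_k\le r}U_1\otimes\cdots\otimes U_K .$$
Here $\mathcal C\in\mathbb R^{r\times\cdots\times r}$, $M_k\in\mathbb R^{p\times r}$, and $\times$ is multilinear multiplication.

The response $\mathcal Y\in\{\pm1\}^{d\times\cdots\times d}$ has independent entries with $\mathbb P(y_\omega=1)=f(\theta_{\mathrm{true},\omega})$, where $f(x)=1/(1+e^{-x})$. The log-likelihood is
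$$\mathcal L(\Theta)=-\sum_\omega\log(1+e^{-y_\omega\theta_\omega}).$$

**Assumption 1.**

- A1. Each $X_k$ is in general position: every $p$ of its rows are linearly independent.
- A2. $\|\Theta_{\mathrm{true}}\|_\infty\le\alpha$. The tensor $\Theta_{\mathrm{true}}$ need not belong to the model.

**Definition 1.** The data are *completely separated* if $\mathcal Y\circ\Theta>0$ for some $\Theta\in\mathcal P(r)$. They are *quasi-separated* if $\mathcal Y\circ\Theta\ge0$ for some nonzero $\Theta\in\mathcal P(r)$. Thus the first event is contained in the second.

Under complete separation, $\sup\mathcal L=0$ is not attained. Under quasi-separation, $\mathcal L$ increases along an entire ray in the model. If $r=p$, the model is linear and this also rules out a maximum likelihood estimate (MLE).

Without quasi-separation, compactness of the unit sphere of $\mathcal P(r)$ gives $\sum_\omega(y_\omega\theta_\omega)_-\ge a\|\Theta\|_F$ on $\mathcal P(r)$ for some $a>0$. All superlevel sets of $\mathcal L$ are then compact, and the MLE exists with no max-norm bound.

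### 3.2 Three examples

**Example 1 (Growth curves).** Polynomial features $1,x,\ldots,x^{p-1}$ at $d$ distinct points satisfy A1, however the points are spaced.

**Example 2 (Continuous attributes).** Feature matrices with a joint density, including Gaussian designs, satisfy A1 almost surely. Our results apply conditionally on the features.

**Example 3 (No side information).** The choice $X_k=I$ satisfies A1 with $q=0$. The data are always quasi-separated, by a tensor with one nonzero entry. The least $r$ giving complete separation is the *Tucker sign-rank* of $\mathcal Y$.

## 4 Separation thresholds

### 4.1 Complete separation

**Theorem 4.1 (Threshold in the rank).** Let $K\ge3$ and $\varepsilon\in(0,1)$. There are constants $\alpha_0,c,d_0>0$, depending only on $K$ and $\varepsilon$, such that the following hold under Assumption 1 with $\alpha\le\alpha_0$ and $d\ge d_0$.

(a) If $r\ge(1+\varepsilon)2^{-1/K}d$, complete separation has probability at least $1-e^{-cd}$.

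(b) If $r\le(1-\varepsilon)2^{-1/K}d$, complete separation has probability at most $e^{-cd^K}$.

In particular, a uniformly random sign tensor of order $K\ge3$ has Tucker sign-rank $(2^{-1/K}+o(1))d$ with probability tending to one. For $K=3$, this is about $0.794d$.

At the threshold, the effective number of parameters $p_e=r^K+Kr(p-r)$ is asymptotic to $d^K/2$. This agrees with Cover's rule.

### 4.2 Quasi-separation

Define
$$\ell=(K\log_2d)^{1/(K-1)},\qquad \beta=2^{1/K}-1,\qquad q_*=\max\{\ell,\beta r\}.$$

**Theorem 4.2 (Threshold in the number of features).** Let $K\ge3$ and $\varepsilon\in(0,1)$. There are constants $\alpha_0,c,C,d_0>0$, depending only on $K$ and $\varepsilon$, such that the following hold under Assumption 1 with $\alpha\le\alpha_0$ and $d\ge d_0$.

(a) If $q\le(1-\varepsilon)q_*$, quasi-separation has probability at least $1-d^{-c}$.

(b) If $q\ge(1+\varepsilon)q_*$ and $q\ge C\min\{r,\ell\}$, quasi-separation has probability at most $e^{-cq^K}$.

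The second condition in (b) follows from the first when $r/\ell\to0$ or $r/\ell\to\infty$, so $q_*$ is sharp in both regimes. For every rank, $q\ge\max\{C,2\}q_*$ suffices.

The two terms in $q_*$ come from different mechanisms. The model can localize a rank-one tensor on any box of side $q+1$. When $q<\ell$, one of these tensors matches the data by chance. The model can also localize $r^K$ free parameters on a box of side $q+r$. When $q<\beta r$, that box has fewer than two observations per parameter.

If $p/d\to\kappa$ and $r/d\to\rho>0$, the theorems give three phases, each with probability tending to one.

| Region | Separation | Likelihood |
|---|---|---|
| $\kappa+\beta\rho<1$ | none | compact superlevel sets; the MLE exists |
| $\kappa+\beta\rho>1$, $\rho<2^{-1/K}$ | quasi, but not complete | an unbounded superlevel set |
| $\rho>2^{-1/K}$ | complete | the MLE does not exist |

The middle phase is absent in the linear case $\rho=\kappa$.

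**Remark 4.1.** The middle phase has substantial overfitting. Put $s=\lfloor2^{1/K}r/(1+\varepsilon)\rfloor$, with $\varepsilon$ small enough that $q+r\le s\le d$. The vectors of $V_k$ supported on a given $s$-set form a space in general position of dimension $s-q\ge r$. By Theorem 4.1(a), the model fits a box of side $s$ perfectly and vanishes elsewhere. Letting $\varepsilon\downarrow0$ gives, with probability tending to one,
$$2\{\sup\mathcal L-\mathcal L(0)\}\ge(4\log2-o(1))\,p_e .$$
On pure noise, this exceeds both the Wilks value $p_e$ and the AIC penalty $2p_e$.

Hu, Lee and Wang work with fixed rank and an arbitrary constant $\alpha$. In that setting the weak-signal condition can be dropped, and matrices are covered too.

**Theorem 4.3 (Fixed rank).** Fix $K\ge2$, $r\ge1$, $\alpha\ge0$ and $\varepsilon\in(0,1)$. Let $d\to\infty$, and put
$$\ell_\alpha=\left(\frac{K\log d}{\log(1+e^{-\alpha})}\right)^{1/(K-1)}.$$

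(a) If $q\ge(1+\varepsilon)\ell_\alpha$, the probability of quasi-separation tends to zero uniformly under Assumption 1. Hence the MLE exists with probability tending to one.

(b) If $q\le(1-\varepsilon)\ell_\alpha$, there are features and a signal $\Theta_{\mathrm{true}}\in\mathcal P(1)$ satisfying Assumption 1 for which the probability of quasi-separation tends to one.

Thus in Examples 1 and 2 with $K=3$, a codimension of order $\sqrt{\log d}$ removes the degeneracy that is always present in Example 3.

## 5 Connection to other capacity results

| Work | Design | Factors chosen from the data | Conclusion |
|---|---|---|---|
| Cover (1965) | general position | no | sharp separation threshold |
| Candès and Sur (2020) | i.i.d. Gaussian | no | sharp threshold at all signal levels |
| Pfister et al. (2026) | tensor product | no | erasure capacity |
| Alon et al. (1985) | low-rank matrix | yes | sign-rank up to constants |
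| This paper | supervised Tucker | yes | two sharp separation thresholds |

Passing from a fixed design to a fitted one takes more than a union bound. General position gives no control of condition numbers, so a Euclidean net is unavailable. The ranks of the row subsets of $A(z)$ depend on exponentially many minors, so a direct use of (F1) is also too costly. Propositions 6.1 and 6.2 below pay only a factor $n^{O(m)}$ for $m$ nonlinear parameters. In the Tucker model this factor is $e^{O(d^2\log d)}$, which is $e^{o(d^K)}$ when $K\ge3$.

## 6 Proofs

Let $\mathbb P_0$ denote the law of independent fair signs. Since $2f(x)\le e^{|x|/2}$, every event $E$ depending on $n$ entries satisfies
$$\mathbb P(E)\le e^{\alpha n/2}\,\mathbb P_0(E).\tag{1}$$
Throughout, $d$ is sufficiently large. The propositions and lemmas are proved in Section 6.3.

### 6.1 Proof of Theorem 4.1

**Proposition 6.1 (From signs to subsets).** For a polynomial family of size $(n,N,m)$ and any set $\mathcal Z\subset\mathbb R^m$,
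$$\mathbb P_0\big(\exists z\in\mathcal Z,\ b\ne0:\ y\circ A(z)b\ge0\big)\le(16eKn^2)^{m+2}\;\mathbb P\big(\exists z\in\mathcal Z:\ \operatorname{rank}A(z)_{S_{1/2}}<N\big).$$

*Proof of Theorem 4.1.* (a) Choose $M_k$ so that every $r$ rows of $Z_k=X_kM_k$ are independent. This is possible because A1 makes each minor a nonzero polynomial in $M_k$. Put $A=Z_1\otimes\cdots\otimes Z_K$.

Each response takes each value with probability at least $f(-\alpha)$. We may therefore generate $\mathcal Y$ in two stages. First put each entry in a set $R$ independently with probability $1-2f(-\alpha)$. Then draw fair signs outside $R$, and signs from the appropriate residual laws on $R$. Let $S$ be the union of $R$ and an independent half-density subset of $R^c$. Then $S$ has the law of $S_{f(\alpha)}$. We claim that
$$\mathbb P(\text{no complete separation})\le2\,\mathbb P(\operatorname{rank}A_S<|S|).\tag{2}$$

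Condition on $R$ and $\mathcal Y_R$. The claim is trivial if the rows of $A_R$ are dependent. Otherwise apply (F2) to the remaining rows, viewed as functionals on $\ker A_R$. Some $b\in\ker A_R$ strictly matches all signs outside $R$ with conditional probability
$$\mathbb E\big[(-1)^{|S|-\operatorname{rank}A_S}\mid R\big]\ge1-2\,\mathbb P(\operatorname{rank}A_S<|S|\mid R).$$
Adding to $b$ a small positive multiple of a solution of $A_Rb'=\mathcal Y_R$ gives complete separation. This proves (2).

Let $B_1,\ldots,B_K$ be independent $\mathrm{Binomial}(d,f(\alpha)^{1/K})$ variables. Lemma 1 gives
$$\mathbb E\big[|S|-\operatorname{rank}A_S\big]\le\mathbb E\Big[\prod_kB_k-\prod_k\min(B_k,r)\Big]\le Kd^K\,\mathbb P(B_1>r).$$
For small $\alpha_0$ we have $f(\alpha)^{1/K}\le(1+\varepsilon/2)2^{-1/K}$. Hoeffding's and Markov's inequalities now prove (a).

(b) Put $n=d^K$ and $N=r^K\le(1-\varepsilon)n/2$. Fix an $n\times N$ matrix $A_0$ in general position, and consider
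$$A(z)=Z_1\otimes\cdots\otimes Z_K+z_0A_0,\qquad Z_k\in\mathbb R^{d\times r}.$$
This family has $m=Kdr+1$ parameters. Let $\mathcal Z$ be the set on which $A(z)$ is in general position.

For fixed $Z_1,\ldots,Z_K$, every maximal minor is a polynomial in $z_0$ with nonzero leading coefficient. Strict inequalities survive small perturbations, so every completely separated sign tensor is also separated by $A(z)$ for some $z\in\mathcal Z$. On $\mathcal Z$, rank deficiency of $A(z)_S$ means $|S|<N$. Proposition 6.1, Hoeffding's inequality and (1) bound the probability of complete separation by
$$\exp\{O(d^2\log d)+\alpha n/2-\varepsilon^2n/2\}.$$
Since $K\ge3$, this proves (b). ∎

### 6.2 Proofs of Theorems 4.2 and 4.3

By A1, the vectors of $V_k$ supported in a given set of size $q+j$ form a space of dimension exactly $j$, for $0\le j\le p$. In particular, every $(q+1)$-set $T$ is the support of a vector $u_{k,T}\in V_k$.

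Call a space *$q$-spread* if each of its subspaces of dimension $j\ge1$ has support of size at least $q+j$. Every subspace of $V_k$ is $q$-spread. By induction on $j$, a nonzero tensor in a product of $j$ such spaces has at least $(q+1)^j$ nonzero entries.

**Proposition 6.2 (Uniform absence of separation).** Given $t\in(0,1/2)$ and $\delta>0$, there is $c_0=c_0(K,t,\delta)>0$ with the following property. Let $A(z)$ be a polynomial family of size $(n,N,m)$ with $n\ge1/c_0$ and $(m+1)\log n\le c_0n$. Suppose that every $z\in\mathcal Z$ satisfies

(i) $A(z)b$ has at least $\delta n$ nonzero entries for every $b\ne0$;

(ii) $\mathbb E\operatorname{rank}A(z)_{S_t}\ge N-c_0n$.

Then
$$\mathbb P_0\big(\exists z\in\mathcal Z,\ b\ne0:\ y\circ A(z)b\ge0\big)\le e^{-c_0n}.$$

**Proposition 6.3 (Localization).** If the data are quasi-separated, there are

- a box with $q+1\le|T_k|\le r(q+1)$ for all $k$,
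- $q$-spread spaces $U_k\subset\mathbb R^{T_k}$ of dimension at most $r$, and
- a tensor $\Theta'\in U_1\otimes\cdots\otimes U_K$ with $\mathcal Y\circ\Theta'\ge0$ on the box,

such that $\Theta'$ has at least $s(q+1)^{K-1}$ nonzero entries, where $s=\max_k|T_k|$.

We call these objects a *witness of side $s$*.

*Proof of Theorem 4.2(a).* Suppose first that $q_*=\ell$. Then $q+1\le(1-\varepsilon/2)\ell$. For small $\alpha_0$,
$$(q+1)^{K-1}\log\frac1{f(-\alpha)}\le(1-\varepsilon/4)K\log d.$$
Apply Lemma 2 with uniformly chosen sets and $\pi=f(-\alpha)$.

Suppose next that $q_*=\beta r$. Fix a box of side $q+r\le d$, with $n=(q+r)^K$ entries. The model contains a linear space of dimension $N=r^K$ supported on this box, and
$$N/n\ge(1+(1-\varepsilon)\beta)^{-K}=\tfrac12+a$$
for a constant $a>0$. By (F3), this space fails to quasi-separate fair signs with probability at most
$$2^{-n}\sum_{j\le n-N}\binom nj\le e^{-2a^2n}.$$
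Now use (1) and $n\ge\ell^K\ge\log d$. ∎

*Proof of Theorem 4.2(b).* We split witnesses according to whether $s\ge Lr$, where the integer $L\ge2K$ is chosen below.

**Case 1: $s\ge Lr$.** A tensor of Tucker rank at most $r$ on a cube of side $s$ has entries of degree $K+1$ in $r^K+Krs\le s^K$ variables. Put $C_1=8e(K+1)$. By (F1), a box with longest side $s$ carries at most $e^{\Psi(s)}$ sign vectors of such tensors, where
$$\Psi(s)=r^K\log\{C_1(s/r)^K\}+Krs\log(C_1s^K).$$
There are at most $d^{Ks}$ such boxes. A fixed sign vector with $w$ nonzero entries agrees with $\mathcal Y$ on its support with probability at most $f(\alpha)^w$. Thus Case 1 has probability at most
$$\sum_{\substack{q<s\le r(q+1)\\ s\ge Lr}}\exp\big\{Ks\log d+\Psi(s)-sq^{K-1}\log(1+e^{-\alpha})\big\}.\tag{3}$$
In this range,
$$\frac{\Psi(s)}{sq^{K-1}}\le\Big(\frac rq\Big)^{K-1}\sup_{x\ge L}\frac{\log(C_1x^K)}x+\frac{Kr\log\{C_1r^K(q+1)^K\}}{q^{K-1}}.\tag{4}$$

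We have $r\le q/\beta$, $q\ge\ell\to\infty$ and $K\ge3$. Hence we can fix $L=L(K,\varepsilon)$ so that (4) is at most $\varepsilon/12$ for large $d$. Also,
$$K\log d\le\frac{q^{K-1}\log2}{1+\varepsilon},\qquad\log(1+e^{-\alpha})\ge\log2-\frac\alpha2.$$
For $\alpha\le\varepsilon/6$, each exponent in (3) is therefore at most $-\varepsilon sq^{K-1}/6$. The sum is at most $e^{-cq^K}$.

**Case 2: $s<Lr$.** This case requires $q<Lr$. Take $C>L$. The hypothesis $q\ge C\min\{r,\ell\}$ then forces $q\ge C\ell$.

Fix the box and the dimensions $r_k=\dim U_k$. Let $A(z)=Z_1\otimes\cdots\otimes Z_K$, and let $\mathcal Z$ consist of all tuples of basis matrices of $q$-spread spaces with these dimensions. Then
$$q^K\le n\le(Lq/\beta)^K,\qquad m\le KL(q/\beta)^2.$$
It follows that $(m+1)\log n=o(n)$. Condition (i) of Proposition 6.2 holds with $\delta=(\beta/L)^K$.

For condition (ii), fix $\tau$ such that
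$$\log\Big(1+\frac1{(1+\varepsilon)\beta}\Big)<\tau<\log\Big(1+\frac1\beta\Big).$$
The upper bound gives $t:=(1-e^{-\tau})^K<1/2$. The lower bound, together with Lemmas 3 and 1, gives
$$\mathbb E\operatorname{rank}A(z)_{S_t}\ge N\{1-O(1/q)\}\quad\text{uniformly on }\mathcal Z.$$
So Proposition 6.2 applies. By (1), if $\alpha\le c_0$, this box and these dimensions admit a witness with probability at most $e^{-c_0q^K/2}$.

The number of choices of box and dimensions is at most
$$d^{K(L+1)r}\le\exp\Big\{\frac{(L+1)q^K}{\beta C^{K-1}}\Big\},$$
where we used $K\log d\le\ell^{K-1}$ and $q\ge C\ell$. Since $c_0$ does not depend on $C$, a large $C$ makes this at most $e^{c_0q^K/4}$. Adding the two cases completes the proof. ∎

*Proof of Theorem 4.3.* (a) Take $L=2K$. Since $r$ is fixed and $q\to\infty$, every witness falls in Case 1. Bounds (3) and (4) hold for every $K\ge2$ and $\alpha\ge0$, and (4) now tends to zero. The hypothesis gives $K\log d\le q^{K-1}\log(1+e^{-\alpha})/(1+\varepsilon)$, so (3) tends to zero.

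(b) The case $q=0$ is Example 3. Otherwise split $[d]$ into classes $G_0,\ldots,G_q$, each of size at least $d/(2q+2)$. Let $v_0,\ldots,v_q\in\mathbb R^q$ be the vertices of a simplex with $\sum_jv_j=0$. Put $h_i=v_j/|G_j|$ for $i\in G_j$. Then $\sum_ih_i=0$. Every transversal of the classes carries a linear dependence that is unique up to scale and has positive coefficients.

Perturb the $h_i$ slightly, preserving their sum, so that every $q$ of them are independent. This is possible because $q<d$. The transversal dependences remain positive. Set
$$V_k=\Big\{u\in\mathbb R^d:\sum_iu_ih_i=0\Big\}.$$
This space has dimension $p$, satisfies A1, and contains $\mathbf 1$. Take $\Theta_{\mathrm{true}}=\alpha\mathbf 1\otimes\cdots\otimes\mathbf 1$. For every transversal $T$ we can choose $u_{k,T}\ge0$. Lemma 2 now applies with uniformly chosen transversals, $\pi=f(\alpha)$ and $\zeta=\varepsilon/2$. ∎

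### 6.3 Auxiliary lemmas

The first lemma is an expected-rank form of the tensorization principle of Pfister et al. (2026). We include a proof for completeness.

**Lemma 1 (Ranks of Kronecker products).** For real matrices $Z_1,\ldots,Z_K$ and $t\in[0,1]$,
$$\mathbb E\operatorname{rank}(Z_1\otimes\cdots\otimes Z_K)_{S_{t^K}}\ge\prod_k\mathbb E\operatorname{rank}(Z_k)_{S_t}.$$

*Proof.* Give each row index $\omega$ one coin of bias $t$ per mode, and keep the row when all $K$ coins succeed. Independent coins give the left side. If the mode-$k$ coin is shared throughout each slice $\{\omega:\omega_k=i\}$, the kept rows form a box and give the right side.

Replace shared coins by independent ones, one slice at a time. Conditional on all other coins, let $B$ be the rows kept outside the slice and $D$ the eligible rows inside it. The shared coin adds $t\{\operatorname{rank}(B\cup D)-\operatorname{rank}B\}$ to the expected rank. With independent coins, process $D$ in order. A kept row adds at least as much rank as it would if all its predecessors were kept. Hence the expected rank does not decrease. ∎

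The next lemma adapts the second-moment argument for cliques (Bollobás and Erdős, 1976).

**Lemma 2 (A matching box).** Put $s=q+1$. For each $k$, let $\mu_k$ be a law on $s$-sets with $\mu_k(T\supset J)\le(2s/d)^{|J|}$ for all $J$. Suppose that, in every box in the support of $\mu=\bigotimes_k\mu_k$, each response agrees with the sign of $\bigotimes_ku_{k,T_k}$ with probability at least $\pi$. If $s^{K-1}\log(1/\pi)\le(1-\zeta)K\log d$, then $\mathcal P(1)$ quasi-separates the data with probability at least $\exp(-2Ks^2d^{-\zeta})$.

*Proof.* Let $E_T$ be the event of agreement on the whole box $T$. Put $W=\mathbb E_{T\sim\mu}[\mathbf 1_{E_T}/\mathbb P(E_T)]$, so that $\mathbb EW=1$. For independent boxes $T,T'$, write $J_k=|T_k\cap T'_k|$. Then
$$\frac{\mathbb P(E_T\cap E_{T'})}{\mathbb P(E_T)\mathbb P(E_{T'})}\le\pi^{-J_1\cdots J_K}\le x^{J_1+\cdots+J_K},\qquad x=\pi^{-s^{K-1}/K}\le d^{1-\zeta}.$$
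Moreover,
$$\mathbb E[x^{J_k}\mid T_k]=\sum_{J\subset T_k}(x-1)^{|J|}\mu_k(T'_k\supset J)\le(1+2sx/d)^s.$$
Thus $\mathbb EW^2\le\exp(2Ks^2d^{-\zeta})$. Finally, $\mathbb P(W>0)\ge1/\mathbb EW^2$. ∎

**Lemma 3 (Sampling a spread space).** Let $Z$ be a basis matrix of a $q$-spread space of dimension at most $r$, with $q\ge1$. If $\tau\ge\log(1+r/q)+\gamma$ with $\gamma>0$, then $Z_{S_{1-e^{-\tau}}}$ has full column rank with probability at least $1-1/(\gamma^2q)$.

*Proof.* Reveal the coordinates at independent exponential times of rate one. Suppose the vectors vanishing on the revealed coordinates form a space of dimension $j\ge1$. Its support consists of at least $q+j$ unrevealed coordinates, and revealing any of them lowers the dimension by one. The time to reach dimension zero is therefore stochastically dominated by a sum of independent exponentials with rates $q+1,\ldots,q+r$. This sum has mean at most $\log(1+r/q)$ and variance at most $1/q$. Apply Chebyshev's inequality. ∎

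*Proof of Proposition 6.3.* We use successive bases, as in the sparse connectivity certificates of Nagamochi and Ibaraki (1992). Let $\Theta$ quasi-separate the data. Let $W_k\subset V_k$ be the span of its mode-$k$ fibers, with basis matrix $Z_k$.

Choose a maximal independent set $B_1$ of rows of $Z_k$. Choose a maximal independent set $B_2$ among the remaining rows, and continue up to $B_{q+1}$. Let $T_k$ be their union, so $|T_k|\le r(q+1)$. Let $U_k$ be the restriction of $W_k$ to $T_k$. Restriction is injective because $B_1$ is a row basis.

Take $W\subset W_k$ of dimension $j\ge1$. Its support meets $B_1$ in at least $j$ points. If it also meets every later $B_l$, it meets $T_k$ in at least $q+j$ points. If it misses some $B_l$, maximality shows that $W$ vanishes outside $B_1\cup\cdots\cup B_{l-1}$. Its whole support, of size at least $q+j$, then lies in $T_k$. So $U_k$ is $q$-spread, and in particular $|T_k|\ge q+1$.

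Let $\Theta'$ be the restriction of $\Theta$ to the box. For $i\in T_k$, row $i$ of $Z_k$ is nonzero, so the $i$th mode-$k$ slice of $\Theta$ is nonzero. By injectivity, its restriction is a nonzero element of $\bigotimes_{l\ne k}U_l$. Each such slice has at least $(q+1)^{K-1}$ nonzero entries. Summing over the longest side gives the claim. ∎

*Proof of Proposition 6.1.* We encode a sign vector by the misclassified set of a convex program. Related correspondences between orthants and subsets appear in Gärtner and Schurr (2006).

Suppose that $y\circ Ab_0\ge0$, where $A=A(z)$ has rows $a_i^T$, $z\in\mathcal Z$ and $b_0\ne0$. Choose $g\in\{\pm e_1,\ldots,\pm e_N\}$ with $g^Tb_0>0$. For $\eta>0$, let $b_\eta$ minimize
$$F(b)=\frac12\sum_i\min(y_ia_i^Tb,0)^2+\frac\eta2\|b\|_2^2-g^Tb.$$
Comparison with positive multiples of $b_0$ gives
$$-\|b_\eta\|_2\le F(b_\eta)\le-\frac{(g^Tb_0)^2}{2\eta\|b_0\|_2^2}.$$
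Hence $\|b_\eta\|_2\to\infty$ as $\eta\downarrow0$.

Set $\operatorname{sgn}0=1$ and $S=\{i:y_i\ne\operatorname{sgn}(a_i^Tb_\eta)\}$. This set contains every $i$ with $y_ia_i^Tb_\eta<0$, and its other elements satisfy $a_i^Tb_\eta=0$. The stationarity equation is therefore
$$(A_S^TA_S+\eta I)b_\eta=g.$$
Some $S$ occurs along a sequence $\eta\downarrow0$. For this set $\operatorname{rank}A_S<N$, since otherwise $b_\eta$ would stay bounded.

The vector $y$ is determined by $S$ and the signs of
$$a_i(z)^T\operatorname{adj}\big(A(z)_S^TA(z)_S+\eta I\big)g,\qquad i\in[n].$$
For fixed $S$ and $g$, these are polynomials of degree at most $2KN$ in $(z,\eta)$. By (F1), each $S$ accounts for at most $2N(16eKNn)^{m+1}\le(16eKn^2)^{m+2}$ vectors $y$. Divide both counts by $2^n$. ∎

Proposition 6.2 needs two more lemmas. For $\mathcal Z\subset\mathbb R^m$, let $H_D(\mathcal Z)$ be the dimension of the space of restrictions to $\mathcal Z$ of polynomials of degree at most $D$. The next argument comes from the zero-pattern bound of Rónyai et al. (2001).

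**Lemma 4 (Splitting by zero patterns).** Partition $\mathcal Z$ into nonempty sets $\mathcal Z_a$ according to which of $n$ given polynomials of degree at most $D'$ vanish. Then $\sum_aH_D(\mathcal Z_a)\le H_{D+nD'}(\mathcal Z)$.

*Proof.* Let $I_a$ index the polynomials that do not vanish on $\mathcal Z_a$, and let $P_a$ be their product. Choose a space $E_a$ of polynomials of degree at most $D$ that has dimension $H_D(\mathcal Z_a)$ and restricts injectively to $\mathcal Z_a$.

Take $g_a\in E_a$, not all zero. Among the indices with $g_a\ne0$, choose one with $I_a$ minimal under inclusion. On $\mathcal Z_a$ we have $\sum_bP_bg_b=P_ag_a$, which is not identically zero. Thus $(g_a)\mapsto\sum_aP_ag_a|_{\mathcal Z}$ is injective. ∎

We use $H_D$ as a weight in an exponential supermartingale. This gives a sequential uniform law of large numbers, in the spirit of Alon et al. (2021).

**Lemma 5 (Uniform rank increments).** Let $A(z)$ be a polynomial family of size $(n,N,m)$, and let $\xi_1,\ldots,\xi_T$ be independent uniform row indices. Let $R_z(j)$ be the rank of the first $j$ sampled rows, and let $h_z(j)$ be the fraction of all rows outside their span. For $x>0$,
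$$\mathbb P\Big(\sup_{z\in\mathbb R^m}\Big|R_z(T)-\sum_{j=0}^{T-1}h_z(j)\Big|\ge x\Big)\le2\{1+4Kn^2(T+1)\}^me^{-2x^2/T}.$$

*Proof.* Let $F_z(j)\subset[n]$ index the rows in the span of the first $j$ sampled rows. Let $\Pi_j$ be the partition of $\mathbb R^m$ by the history $(F_z(0),\ldots,F_z(j))$. The quantity $W_z(j)=R_z(j)-\sum_{i<j}h_z(i)$ is constant on each part of $\Pi_j$. So is its next increment,
$$\mathbf 1\{\xi_{j+1}\notin F_z(j)\}-h_z(j).$$
Given the past, this increment has mean zero and lies in an interval of length one.

Fix a part of $\Pi_j$ and reveal $\xi_{j+1}$. The sampled rows at which the rank increased form a basis of the sampled span, with the same indices throughout the part. A row belongs to $F_z(j+1)$ exactly when its Gram determinant with this basis vanishes. Hence the part is refined by the zero patterns of $n$ polynomials of degree at most $2K(N+1)\le4Kn$. The partition $\Pi_0$ arises from $\mathbb R^m$ in the same way.

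Put $D=4Kn^2$. For $u\in\mathbb R$, Lemma 4 and Hoeffding's lemma show that
$$\Phi_j=\sum_{\mathcal Z\in\Pi_j}H_{(T-j)D}(\mathcal Z)\exp\{uW_{\mathcal Z}(j)-u^2j/8\}$$
is a supermartingale. Its initial value is at most $H_{(T+1)D}(\mathbb R^m)\le\{1+(T+1)D\}^m$. Since $H_0=1$ on nonempty sets, $\Phi_T\ge\sup_z\exp\{uW_z(T)-u^2T/8\}$. Apply Markov's inequality with $u=\pm4x/T$. ∎

*Proof of Proposition 6.2.* Choose $\lambda,\gamma>0$ with $1-e^{-\lambda}>t$ and $\lambda+2\gamma<\log2$. Put
$$\eta=\frac{\delta\gamma}{3+12/\gamma},\qquad G=\lceil\gamma n\rceil,\qquad L_i=\lceil\lambda n\rceil+iG\quad(i=0,1,2).$$
For large $n$ we have $L_2\le n$.

Draw independent uniform indices $\xi_1,\ldots,\xi_{2n}$. The set of values of $L$ draws is uniform given its size. By the bounded differences inequality, that size concentrates around $n(1-e^{-L/n})$. Taking initial segments of a common random permutation gives two couplings:

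- $S_t$ is contained in the set of values of $L_0$ draws;
- the set of values of $L_2$ draws is contained in $S_{1/2}$.

Each fails with probability at most $e^{-c_1n}$, for some $c_1=c_1(t)>0$.

Let $R_z(a,b)$ be the rank of rows $\xi_{a+1},\ldots,\xi_b$, and let $h_z(a,b)$ be the fraction of rows outside their span. Let $E$ be the event that, for all $z$ and all $0\le a\le b\le2n$,
$$\Big|R_z(a,b)-\sum_{j=a}^bh_z(a,j)\Big|\le\eta n,\qquad\Big|R_z(a,b)-\sum_{j=a}^bh_z(j,b)\Big|\le\eta n.\tag{5}$$
Apply Lemma 5 with $x=\eta n/2$ to every window, read forwards and backwards. Each sum in (5) has one extra term, of size at most one. For small $c_0$,
$$\mathbb P(E^c)\le\exp\{O((m+1)\log n)-\eta^2n/4\}\le e^{-\eta^2n/8}.$$

**Step 1: comparing the two ends of the sample.** Work on $E$, and fix $z$ and $J\le n$. Sum $h_z(a,b)$ over $0\le a\le b\le2n$ with $b-a\le J$. Grouping by $a$ or by $b$ and using (5), we find that this sum is within $3\eta n^2$ of each of
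$$\sum_{a=0}^{2n-J}R_z(a,a+J)+\sum_{j=0}^{J-1}R_z(2n-j,2n),\qquad\sum_{b=J}^{2n}R_z(b-J,b)+\sum_{j=0}^{J-1}R_z(0,j).$$
The first sums coincide, so the second sums differ by at most $6\eta n^2$. Subtract the cases $J=L_1$ and $J=L_0$. Monotonicity of rank gives
$$R_z(0,L_1)\ge R_z(2n-L_0,2n)-12\eta n/\gamma\quad\text{for every }z.\tag{6}$$

**Step 2: nearly full rank, uniformly in $z$.** Let $B$ be the event that $R_z(0,L_1)<N-(1+12/\gamma)\eta n$ for some $z\in\mathcal Z$. On $B$, select such a $z$ as a function of the first $L_1$ draws. The last $L_0$ draws are independent of this choice. By (ii), Markov's inequality and the first coupling,
$$R_z(2n-L_0,2n)\ge N-\eta n$$
has conditional probability at least $1-c_0/\eta-e^{-c_1n}\ge1/2$. When this occurs, (6) fails. Hence $\mathbb P(B)\le2\,\mathbb P(E^c)$.

**Step 3: full rank.** On $E\setminus B$, suppose that $R_z(0,L_2)<N$ for some $z\in\mathcal Z$. Some nonzero vector is orthogonal to the first $L_2$ sampled rows. By (i), $h_z(0,j)\ge\delta$ for all $j\le L_2$. Then (5) gives
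$$R_z(0,L_2)\ge R_z(0,L_1)+\delta G-2\eta n\ge N+\{\delta\gamma-(3+12/\gamma)\eta\}n=N,$$
a contradiction. By the second coupling,
$$\mathbb P\big(\exists z\in\mathcal Z:\operatorname{rank}A(z)_{S_{1/2}}<N\big)\le3e^{-\eta^2n/8}+e^{-c_1n}.$$

Proposition 6.1 multiplies this bound by $e^{O(c_0n)}$. Neither $\eta$ nor $c_1$ depends on $c_0$, so a sufficiently small $c_0$ completes the proof. ∎

## 7 Discussion and future work

The rank and the number of features play different roles in supervised decomposition of binary tensors. The rank decides whether the whole tensor can be fitted perfectly. The codimension $d-p$ decides whether the model can fit a subtensor perfectly while vanishing elsewhere. Neither threshold depends on the distribution or conditioning of the features.

Several questions remain open.

- When $r\asymp\ell$, Theorem 4.2 locates the threshold only up to a constant factor.
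- In the middle phase the likelihood has an unbounded superlevel set, but we have not decided whether its supremum is attained.
- For growing rank, our sharp results require weak signals. An analogue of the full Candès–Sur curve would need a model for the features.
- For matrices of growing rank, the factors are no longer negligible compared with the core, and our argument does not apply.
- Indicator features usually violate A1 and need a separate treatment.
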